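# Scheduling on uniform machines with bipartite incompatibility graphs: short proofs of the square-root bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider makespan minimization on uniform machines, where jobs adjacent in a given bipartite graph may not share a machine. Pikies and Furmańczyk gave a polynomial-time $\sqrt{\sum p_j}$-approximation algorithm for positive integer processing requirements $p_j$. They also proved that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $O(n^{1/2-\epsilon})$, for any $\epsilon>0$, even for $n$ unit jobs and any fixed number $m\ge 3$ of machines.

We give short, elementary proofs of both bounds. Our algorithm applies the LPT rule separately to odd-numbered and even-numbered machines. It uses neither an approximation scheme nor a maximum flow, and it performs $O(n^2+m\log m)$ arithmetic operations. Our reduction uses one component and a geometric sequence of speeds. The only result taken without proof is the NP-hardness of graph 3-coloring.

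## 1 Introduction

Imagine a laboratory that receives samples from two factories. Its analyzers were bought in different years and work at different rates. Certain samples of one factory leave traces that spoil the analysis of certain samples of the other, so such a pair must never pass through the same analyzer. The laboratory wants to finish all the work as early as it can.

Formally, we have jobs $J=\{J_1,\dots,J_n\}$ with positive integer processing requirements $p_j$, machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$, and a bipartite graph $G=(J,E)$. We use the following terms.

- For $X\subseteq J$ we put $p(X)=\sum_{J_j\in X}p_j$, and likewise for other weights. We write $\sum p_j$ for $p(J)$.
- A *schedule* assigns the jobs to machines so that every machine receives an independent set of $G$. We assume that a schedule exists, which is automatic for $m\ge2$.
- If $M_i$ receives the set $X$, then its *load* is $p(X)$ and it finishes at time $p(X)/s_i$.
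- The *makespan* $C_{\max}$ is the latest finishing time, and $C^*_{\max}$ is its minimum over all schedules.

This problem is denoted by $Q|G=\mathit{bipartite}|C_{\max}$, with $Qm$ in place of $Q$ when $m$ is fixed. An algorithm is *$\rho$-approximate* if it runs in polynomial time and always returns a schedule with $C_{\max}\le\rho\, C^*_{\max}$. In our example the samples are the jobs, the analyzers are the machines, and the harmful pairs are the edges.

The main result of Pikies and Furmańczyk [11] is that this problem is approximable within $\sqrt{\sum p_j}$, and that the exponent $1/2$ cannot be lowered unless $\mathsf P=\mathsf{NP}$. We reprove both parts at full strength, the first by a different and simpler algorithm. Their results on random graphs and unrelated machines are not treated here.

Section 2 compares our arguments with the earlier ones. Section 3 proves three elementary facts. Section 4 contains the lower bound (Theorem 6) and the upper bound (Theorem 7). Section 5 lists some open problems.

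## 2 Related Work

Bodlaender, Jansen and Woeginger [2] studied incompatible jobs on identical machines. For bipartite graphs and at least three machines they obtained the ratio $2$, and showed that it is best possible unless $\mathsf P=\mathsf{NP}$. The idea of reserving a group of machines for each color class goes back to that paper. Jansen [8] proved square-root upper and lower bounds for a related problem, minimum cost coloring of bipartite graphs.

The bounds for uniform machines are Theorems 8 and 9 of [11], and we know of no other proofs. All our comparisons refer to the arXiv version of that paper.

The algorithm of [11] returns the better of two schedules. The first comes from an FPTAS for two unrelated machines with incompatibilities, built on the scheme of Jansen and Porkolab [9]. The second needs a maximum weight independent set, found by a maximum flow. It also needs a lower bound on the optimum, obtained from rounded capacities, and two cut points in the sequence of machines. The analysis has three levels of cases, and the running time is $O(n^2+n|E|+m\log m)$.

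From [11] we keep the choice between two schedules, the inequitable coloring, and the idea of collecting the jobs longer than $\sqrt{\sum p_j}$ in one independent set. Three changes remove the rest.

- Machines are grouped by the parity of their indices. No estimate of the optimum, rounding or cut point is then needed.
- The inequitable coloring of the whole graph takes the place of the FPTAS.
- One pass over the edges, the vertex cover procedure of Bar-Yehuda and Even [1], takes the place of the maximum flow.

The lower bound of [11] follows [8]. It starts from precoloring extension on bipartite graphs [2, 10] and attaches components of three kinds, each with its own lemma. We keep the speeds of order $k^2,k,1$ and the polynomially large $k$. Our single component is a blow-up of $K_{3,3}$ minus a perfect matching. This six-vertex graph is a standard way to encode lists of colors (see [4, 5]). In particular, Bonomo and Cecowski [3] simulate lists in this manner by upper bounds on the colors. We observe that geometric speeds enforce all such upper bounds through one telescoping sum.

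## 3 Some auxiliary observations

**Definition 1** (cf. [11])**.** An *inequitable coloring* of $G$ is a partition of $J$ into two independent sets $(A,B)$, possibly empty, with $p(B)$ as small as possible.

It is found in linear time by putting the lighter side of every connected component into $B$. Clearly $p(B)\le p(J)/2$.

A *vertex cover* is a set of vertices meeting every edge, so its complement is independent. The next lemma is the argument of [1], stated in the form that we need.

**Lemma 2.** *Given a graph with positive vertex weights $w$, one can find in linear time a vertex cover $C$ such that $w(I\cap C)\le w(D)$ for every independent set $I$ and every vertex cover $D$.*

*Proof.* Give each vertex a budget equal to its weight, and process the edges one by one. For an edge $e$, let $y_e$ be the smaller of the remaining budgets of its two ends, and let each end pay $y_e$. The vertices whose budgets get exhausted form a vertex cover $C$.

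Each vertex of $I\cap C$ has paid its whole weight, and each edge has at most one end in $I$. Hence $w(I\cap C)\le\sum_e y_e$. Each edge has at least one end in $D$, and no vertex pays more than its weight. Hence $\sum_e y_e\le w(D)$. ∎

The *LPT rule* (see [7]) schedules an independent set of jobs on a group of initially empty machines. It takes the jobs in order of non-increasing $p_j$ and appends each to a machine of the group on which it would finish earliest. We analyze it by the usual "half full" argument from bin packing.

**Lemma 3.** *Let $r\ge4$ and $T>0$. Consider a nonempty group of machines $M_i$, $i\in K$, and integers $\ell_i$ with $0\le \ell_i\le s_iT$. Put $L=\sum_{i\in K}\ell_i$. The LPT rule completes an independent set $X$ on this group by time $rT$ if at least one of the following holds:*

- **(a)** *$p(X)\le r\ell_i$ for some $i\in K$;*
- **(b)** *$L\ge1$, all jobs of $X$ have $p_j\le r$, and $p(X)\le 2L+r/2$.*

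*Proof.* Suppose that a job $J_j$ finishes after time $rT$. Let $x_i$ be the load of $M_i$ just before $J_j$ is assigned. The job would be late on every machine of the group, so

$$x_i+p_j>r\ell_i\qquad\text{for all } i\in K. \tag{1}$$

The left side is at most $p(X)$, so (a) is false.

Assume (b). If $\ell_i\ge1$, then (1) and $p_j\le r$ give $x_i>0$. Thus $M_i$ holds an earlier job, so $x_i\ge p_j$, and (1) gives $x_i\ge r\ell_i/2$. The last inequality also holds when $\ell_i=0$. Choose $h\in K$ with $\ell_h\ge1$. Then

$$p(X)\ \ge\ (x_h+p_j)+\sum_{i\in K\setminus\{h\}}x_i\ >\ r\ell_h+\frac r2(L-\ell_h)\ =\ \frac r2L+\frac r2\ell_h\ \ge\ 2L+\frac r2,$$

a contradiction. ∎

**Definition 4.** An instance of *List 3-Coloring* is a graph $H$ with a list $\mathcal L(v)\subseteq\{1,2,3\}$ for each vertex $v$. The question is whether $H$ has a proper coloring in which every vertex gets a color from its list.

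The following theorem is known, since precoloring extension with three colors is a special case. We include a proof by standard forcing paths only to keep the paper self-contained.

**Theorem 5** ([2, 10])**.** *List 3-Coloring is NP-hard for bipartite graphs.*

*Proof.* We reduce from 3-coloring [6]. Give every original vertex the list $\{1,2,3\}$. Replace each edge $uv$ by three paths $u,x,y,z,v$ with new inner vertices, one path for each cyclic shift $(a,b,c)$ of $(1,2,3)$. The lists of $x,y,z$ are $\{a,b\},\{b,c\},\{c,a\}$, respectively. All the paths have even length, so the new graph is bipartite.

If $u$ and $v$ both have color $a$, then $x$ must get $b$ and $z$ must get $c$, which leaves no color for $y$. If $u$ does not have color $a$, color $x$ with $a$, $y$ with $b$, and $z$ differently from $v$. The case where $v$ does not have color $a$ is symmetric. So the three paths can all be colored exactly when $u$ and $v$ have different colors. ∎

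## 4 Uniform Machines

We begin with the lower bound.

**Theorem 6.** *Fix $m\ge3$, $c>0$ and $\epsilon>0$. If $Qm|G=\mathit{bipartite},p_j=1|C_{\max}$ has a $cn^{1/2-\epsilon}$-approximate algorithm, then $\mathsf P=\mathsf{NP}$.*

*Proof.* We may assume that $c\ge1$ and $\epsilon\le1/2$. Let $(H,\mathcal L)$ be an instance of List 3-Coloring, where $H$ is bipartite with sides $X$ and $Y$. Put $N=|V(H)|+6$. Let $k=N^d$, where the positive integer $d$ depends only on $c$ and $\epsilon$ and is so large that $k^{2\epsilon}\ge2cN^{3/2}$ for all $N\ge6$. Define the speeds by

$$s_i=k^{3-i},\qquad i=1,\dots,m.$$

(Multiplying all speeds by $k^{m-3}$ makes them integers and changes no ratio.)

For $i=1,2,3$ add to $H$ two *blocks* $X_i$ and $Y_i$, each consisting of $s_i$ new vertices. Join all of $X_i$ to all of $Y_h$ whenever $i\ne h$. For every vertex $v$ of $H$ and every color $i\notin\mathcal L(v)$, join $v$ to all of $Y_i$ if $v\in X$, and to all of $X_i$ if $v\in Y$.

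The resulting graph $G$ is bipartite, with $X\cup X_1\cup X_2\cup X_3$ as one side. Its vertices are the unit jobs. Their number is $n\le Nk^2$, so the construction takes polynomial time.

*If $H$ has a list coloring, then $C^*_{\max}\le N$.* For $i=1,2,3$ give $M_i$ the blocks $X_i,Y_i$ and the vertices of color $i$. This set is independent and has at most $2s_i+|V(H)|\le Ns_i$ jobs.

*If some schedule has $C_{\max}\le k-1$, then $H$ has a list coloring.* In such a schedule the machines after $M_i$ have total load at most

$$(k-1)(s_{i+1}+\dots+s_m)=s_i-s_m<s_i .$$

Since $s_3=1$, only $M_1,M_2,M_3$ are used. Moreover, for $i=1,2,3$, each of $X_i$ and $Y_i$ has a job on one of $M_1,\dots,M_i$. By induction on $i$, these two jobs are on $M_i$ itself: every $M_h$ with $h<i$ holds jobs of both $X_h$ and $Y_h$, and therefore no job of $Y_i$ or $X_i$. Consequently, a vertex $v$ of $H$ can be on $M_i$ only if $i\in\mathcal L(v)$. The machine indices thus form a list coloring of $H$.

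If $H$ has a list coloring, the assumed algorithm returns a schedule with

$$C_{\max}\le c\,(Nk^2)^{1/2-\epsilon}N\le cN^{3/2}k^{1-2\epsilon}\le k/2\le k-1.$$

Otherwise no schedule with $C_{\max}\le k-1$ exists. So the algorithm decides the problem of Theorem 5 in polynomial time. ∎

We turn to the upper bound. The first schedule of the algorithm gives one side of $G$ to the odd-numbered machines and the other side to the even-numbered ones. We will see that it can be too long only if $M_1$ is fast enough to take any independent set. It then suffices to keep a light vertex cover, consisting of short jobs, away from $M_1$. This is what the second schedule does.

---

**Algorithm 1.** A $\sqrt{\sum p_j}$-approximate algorithm for $Q|G=\mathit{bipartite}|C_{\max}$.

1. If $m>n$, keep only the $n$ fastest machines. Let $r=\sqrt{\sum p_j}$. If $m=1$ or $r<4$, return an optimal schedule found by exhaustive search.
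2. Find an inequitable coloring $(A,B)$.
3. Build $S_1$ by the LPT rule, with $A$ on $M_1,M_3,M_5,\dots$ and $B$ on $M_2,M_4,\dots$. If $m=2$, return $S_1$.
4. Put $w_j=p_j$ if $p_j\le r$, and $w_j=r^2$ otherwise. Find the vertex cover $C$ of Lemma 2 for these weights.
5. Build $S_2$ by the LPT rule, with $J\setminus C$ on $M_1$, $A\cap C$ on $M_3,M_5,\dots$, and $B\cap C$ on $M_2,M_4,\dots$.
6. Return whichever of $S_1,S_2$ has the smaller makespan.

---

**Theorem 7.** *For every instance of $Q|G=\mathit{bipartite}|C_{\max}$ with positive integer processing requirements, Algorithm 1 returns a schedule with $C_{\max}\le\sqrt{\sum p_j}\cdot C^*_{\max}$.*

*Proof.* Let $T=C^*_{\max}$. If a faster machine has a smaller load than a slower one, exchanging their sets of jobs does not increase the makespan. Hence we can fix an optimal schedule with loads $\ell_1\ge\ell_2\ge\cdots$, where $\ell_i=0$ for $i>m$. It uses no machine after $M_n$, so Step 1 preserves the optimum. We may therefore assume that $m\ge2$ and $r\ge4$.

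In both $S_1$ and $S_2$, disjoint groups of machines receive independent sets, so both are schedules. The loads $\ell_i$ are integers with $\ell_i\le s_iT$, so Lemma 3 applies to each group. Put

$$U=\ell_2+\ell_4+\ell_6+\cdots,\qquad V=\ell_3+\ell_5+\ell_7+\cdots.$$

The total load is $r^2$, and the loads are non-increasing. Thus

$$\ell_1+U+V=r^2\qquad\text{and}\qquad V\le U\le\ell_2+V. \tag{2}$$

Recall also that $p(B)\le r^2/2$. We show that $S_1$ or $S_2$ finishes by time $rT$.

**Case 1: $\ell_1\le r$.** Then all jobs have $p_j\le r$, and (2) gives

$$p(A)\le r^2\le2(\ell_1+V),\qquad p(B)\le r^2/2\le r^2-\ell_1\le2U.$$

Both groups of $S_1$ satisfy Lemma 3(b).

**Case 2: $\ell_1>r$ and $p(B)\le r\ell_2$.** Since $p(A)\le r^2<r\ell_1$, both groups of $S_1$ satisfy Lemma 3(a).

**Case 3: $\ell_1>r$ and $p(B)>r\ell_2$.** Then $\ell_2<r/2$. Also $\ell_3\ge1$: otherwise the optimal schedule would split $J$ into two independent sets, and the minimality of $p(B)$ would give $p(B)\le\ell_2$. So $m\ge3$, the schedule $S_2$ is built, and $U\ge V\ge1$.

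The jobs outside $M_1$ in the optimal schedule form a vertex cover $D$. Each of them has $p_j\le\ell_2\le r$, so $w(D)=U+V<r^2$. Let $X$ be either $A\cap C$ or $B\cap C$. Lemma 2 gives $w(X)\le U+V<r^2$. Hence $X$ contains no job with $p_j>r$, and by (2)

$$p(X)=w(X)\le U+V\le 2V+\frac r2\le2U+\frac r2 .$$

So the groups $M_3,M_5,\dots$ and $M_2,M_4,\dots$ of $S_2$ satisfy Lemma 3(b). Finally, $M_1$ satisfies Lemma 3(a), because $p(J\setminus C)\le r^2<r\ell_1$. ∎

For unit jobs $\sum p_j=n$. So by Theorem 6 the exponent $1/2$ in Theorem 7 is the best that a polynomial-time algorithm can achieve, unless $\mathsf P=\mathsf{NP}$. It remains to bound the running time.

**Lemma 8.** *Algorithm 1 runs in polynomial time. It performs $O(n^2+m\log m)$ arithmetic operations, including the sorting of the machines.*

*Proof.* After sorting, at most $n$ machines are kept. The exhaustive search concerns either a single machine or at most $15$ jobs and $15$ machines, so it examines a bounded number of assignments. Steps 2 and 4 take $O(n+|E|)=O(n^2)$ operations. Each use of the LPT rule sorts at most $n$ jobs and compares at most $n$ finishing times per job. The number $r$ need not be computed, as all comparisons with it can be squared. All numbers used have polynomial length. ∎

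## 5 Open Problems

Theorems 6 and 7 determine the exponent of the approximation ratio, but not its lower-order factors. For example, they do not decide whether the ratio $\sqrt n/\log n$ is attainable for $n$ unit jobs and large $n$. It would also be pleasant to have an equally short proof of Theorem 7 that avoids the exhaustive search for $\sum p_j<16$. Finally, the speeds in Theorem 6 depend on the instance, as they do in [11]. Our proofs therefore leave untouched the question, raised there, of the best ratio for a prescribed sequence of speeds.
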